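# The price of non-unique solutions in generalized strongly monotone variational inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kotsalis, Lan and Li showed that operator extrapolation (OE) solves an $L$-Lipschitz variational inequality with $O(\kappa\log(1/\epsilon))$ operator evaluations, $\kappa=L/\mu$, if the operator is $\mu$-strongly monotone toward one fixed solution. That condition forces the solution to be unique. We study the relaxation in which the solution set is convex and the inequality is required only toward the nearest solution. For the Euclidean norm, large $\kappa$, small $\epsilon$ and unrestricted dimension, we prove that the complexity becomes $\Theta(\kappa\log\kappa\,\log(1/\epsilon))$. The lower bound holds for all randomized methods, with no linear-span assumption, and already for unconstrained problems whose solutions form an affine subspace. With unbiased noise of variance $\sigma^2$, the optimal bound gains an additive term $\sigma^2/(\mu^2\epsilon)$. We also show that, for large $\kappa$, OE with its standard parameters can fail to converge in $\mathbb R^3$ when the solutions form a line.

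## 1. Introduction

We consider the variational inequality (VI)
$$\text{find } x^*\in X \text{ such that } \langle F(x^*),x-x^*\rangle\ge0\quad\forall x\in X,\tag{1.1}$$
where $X\subseteq\mathbb R^n$ is closed and convex and, in the Euclidean norm,
$$\|F(x)-F(x')\|\le L\|x-x'\|\quad\forall x,x'\in X.\tag{1.2}$$
Kotsalis, Lan and Li [8] call the problem a generalized strongly monotone VI (GSMVI) if, for some solution $x^*$ and some $\mu>0$,
$$\langle F(x),x-x^*\rangle\ge\mu\|x-x^*\|^2\quad\forall x\in X.\tag{1.3}$$
Monotonicity is not required. Let $\kappa=L/\mu$, let $D$ bound the initial distance to $x^*$, and let $\sigma^2$ bound the variance of an unbiased oracle for $F$. They show that operator extrapolation (OE) reaches mean squared distance $\epsilon$ with
$$O\Big(\kappa\log\frac{D^2}{\epsilon}+\frac{\sigma^2}{\mu^2\epsilon}\Big)\tag{1.4}$$
oracle calls. This is optimal even for strongly monotone problems [10, 15]. What can still be improved is the range of problems covered.

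Condition (1.3) excludes every problem with two solutions, as one sees by taking $x$ to be the second one. The usual remedy is to let the solution depend on $x$. Suppose that the solution set $X^*$ is nonempty and convex, let $\bar x$ be the projection of $x$ onto $X^*$, and require
$$\langle F(x),x-\bar x\rangle\ge\mu\|x-\bar x\|^2\quad\forall x\in X.\tag{1.5}$$
For gradients this is the restricted secant inequality of Zhang and Yin [14]. For $X=\mathbb R^n$ it is the form of quasi-strong monotonicity used in [2].

Two earlier results are closest to the question of whether (1.4) survives under (1.5). Vankov, Nedić and Sankar [12] retain the linear rate $1-\Omega(1/\kappa)$ with non-unique solutions, but they assume $\langle F(x),x-x^*\rangle\ge\mu\|x-\bar x\|^2$ for *every* $x^*\in X^*$. Guille-Escuret et al. [5] prove that the rate $1-\kappa^{-2}$ is optimal under (1.5) when (1.2) is replaced by $\|F(x)\|\le L\|x-\bar x\|$. Their hard instances have a unique solution, so their difficulty comes from the lack of Lipschitz continuity. Under (1.2) and (1.5) together, the best lower bound we know in the literature is the one inherited from strongly monotone problems.

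We settle the question and make three contributions.

Firstly, we show that (1.4) does not extend. For $\kappa$ above an absolute constant, $\epsilon\le D^2/10$ and sufficiently large dimension, every randomized method needs
$$\Omega\Big(\kappa\log\kappa\,\log\frac{D^2}{\epsilon}\Big)$$
exact evaluations, even if $X=\mathbb R^n$ and $X^*$ is affine (Theorem 4.3). The factor $\log\kappa$ is paid for each constant-factor reduction of the error.

Secondly, we give a matching upper bound for every closed convex $X$ and convex $X^*$, with the same statistical term as (1.4) (Theorem 2.1). The method computes proximal steps by fixed-point iteration, an idea found in Nemirovski [9] and studied further in [4]. For monotone problems two inner steps suffice, which gives the extragradient method [7, 9]. Under (1.5), the cost of a logarithmic inner loop cannot be avoided.

Thirdly, we show that OE loses a polynomial factor. With a constant stepsize at most $1/L$ and a constant extrapolation weight in $[0,1]$, it needs $\Omega(\kappa^{4/3}\log(D^2/\epsilon))$ iterations in dimension at most three, for large $\kappa$ and small $\epsilon$ (Proposition 2.3).

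Our lower bound hides its instance by a random isometry and truncates large queries, following [3, 13]. The cut-off that selects the last active part of a chain is related to one in [1]. The new ingredient is a recursive construction of a Lipschitz map that, in the directions normal to $X^*$, behaves like independent noise with a variance $\log\kappa$ times larger than a plain chain provides.

Section 2 contains the upper bound and the example for OE. Section 3 gives the recursive construction, and Section 4 derives the lower bound from it. Section 5 concludes.

### 1.1. Notation and terminology

All spaces carrying the operators below are finite-dimensional and Euclidean, and products carry the $\ell_2$ norm. We write $P_X$ for the projection onto $X$, $d(x)=\|x-\bar x\|$, and $u_+=\max\{u,0\}$. The span of the empty set is $\{0\}$.

The projection onto the centered ball of radius $r$ is $\operatorname{clip}_r$. It satisfies
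$$\|\operatorname{clip}_r(v)-\operatorname{clip}_{r'}(v')\|\le\|v-v'\|+|r-r'|,$$
and $v\mapsto v-\operatorname{clip}_r(v)$ is 1-Lipschitz.

For $0<\mu\le L$, let $\mathcal P(L,\mu,D)$ be the class of problems with nonempty convex $X^*$ that satisfy (1.2) and (1.5) and come with a starting point $x_1\in X$ such that $d(x_1)\le D$. A *method* knows $X$, $x_1$ and all parameters. It chooses its queries and its output as arbitrary measurable functions of a random seed and the previous answers. An answer at $x$ has conditional mean $F(x)$ and conditional mean squared error at most $\sigma^2$. Exact evaluation is the case $\sigma=0$.

## 2. Methods for convex solution sets

### 2.1. Convergence of an iterated extragradient method

Set
$$\gamma=\frac1{2L},\qquad m=\lceil\log_4(648\kappa)\rceil,\qquad \Delta_t=\Big(1-\frac1{8\kappa}\Big)^{t-1}D^2,\qquad B_t=\frac{400\sigma^2}{L\mu\Delta_t}.$$

> **Algorithm 1.** For $t=1,2,\dots$:
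> 1. Set $y_0=x_t$.
> 2. For $j=1,\dots,m$, let $\tilde F_j$ be the average of $1+\lfloor 2^{j-m}B_t\rfloor$ new oracle answers at $y_{j-1}$, and set $y_j=P_X(x_t-\gamma\tilde F_j)$.
> 3. Set $x_{t+1}=y_m$.

**Theorem 2.1.** *On $\mathcal P(L,\mu,D)$, Algorithm 1 satisfies $\mathbb E\,d(x_t)^2\le\Delta_t$ for all $t$. For $0<\epsilon<D^2$, it reaches $\mathbb E\,d(x_t)^2\le\epsilon$ with at most*
$$m\Big\lceil8\kappa\log\frac{D^2}{\epsilon}\Big\rceil+\frac{6400\,\sigma^2}{\mu^2\epsilon}$$
*oracle calls.*

*Proof.* Condition on $x=x_t$ and put $z=y_{m-1}$. The optimality conditions of the last two projections give
$$\begin{aligned}2\gamma\langle\tilde F_m,y_m-\bar z\rangle&\le\|x-\bar z\|^2-\|y_m-\bar z\|^2-\|x-y_m\|^2,\\ 2\gamma\langle\tilde F_{m-1},z-y_m\rangle&\le\|x-y_m\|^2-\|z-y_m\|^2-\|x-z\|^2.\end{aligned}$$
Adding them and using Young's inequality, we obtain
$$d(y_m)^2\le\|x-\bar z\|^2-\|x-z\|^2-2\gamma\langle\tilde F_m,z-\bar z\rangle+\gamma^2\|\tilde F_m-\tilde F_{m-1}\|^2.$$
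Convexity of $X^*$ gives $\langle\bar x-\bar z,z-\bar z\rangle\le0$. Hence
$$\|x-\bar z\|^2-\|x-z\|^2=2\langle x-\bar z,z-\bar z\rangle-d(z)^2\le2d(x)d(z)-d(z)^2.$$
Given $z$, the mean of $\tilde F_m$ is $F(z)$. Using (1.5), $2\gamma\mu=1/\kappa$ and $2uv-(1+1/\kappa)v^2\le\frac{\kappa}{\kappa+1}u^2$, we get
$$\mathbb E\,d(y_m)^2\le\Big(1-\frac1{2\kappa}\Big)d(x)^2+\gamma^2\,\mathbb E\|\tilde F_m-\tilde F_{m-1}\|^2.\tag{2.1}$$

Let $y$ be the fixed point of the $\frac12$-contraction $v\mapsto P_X(x-\gamma F(v))$. Since $\bar x=P_X(\bar x-\gamma F(\bar x))$, we have $\|y-\bar x\|\le2d(x)$, and so $\|y-x\|\le3d(x)$.

Put $s^2=\Delta_t/(1600\kappa)$ and $r_j=(\mathbb E\|y_j-y\|^2)^{1/2}$. The batch sizes ensure $\gamma^2\mathbb E\|\tilde F_j-F(y_{j-1})\|^2\le2^{m-j}s^2$. Therefore $r_j\le r_{j-1}/2+2^{(m-j)/2}s$, which yields
$$r_j\le3\cdot2^{-j}d(x)+4\cdot2^{(m-j)/2}s.$$
It follows that
$$\gamma\big(\mathbb E\|\tilde F_m-\tilde F_{m-1}\|^2\big)^{1/2}\le\tfrac12(r_{m-1}+r_{m-2})+(1+\sqrt2)s\le9\cdot2^{-m}d(x)+10s.$$
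The square of the right side is at most $d(x)^2/(4\kappa)+\Delta_t/(8\kappa)$. Substituting in (2.1),
$$\mathbb E\,d(x_{t+1})^2\le\Big(1-\frac1{4\kappa}\Big)\mathbb E\,d(x_t)^2+\frac{\Delta_t}{8\kappa},$$
and the first claim follows by induction. Iteration $t$ uses at most $m+2B_t$ calls, and $\sum_{t:\Delta_t>\epsilon}1/\Delta_t\le8\kappa/\epsilon$. This gives the second claim. ∎

### 2.2. An example for operator extrapolation

The following lemma lets us verify an inequality such as (1.5) only at the points that a method visits. It is used again in Section 4.

**Lemma 2.2.** *Let $Z\subseteq\mathbb R^n$ be an affine subspace, $e(x)=x-P_Z(x)$, and $\beta\in[-1,1]$. For every 1-Lipschitz map $\Xi:\mathbb R^n\to\mathbb R^n$ there is a 17-Lipschitz map $\Xi^\sharp$ with the following properties.*

1. *It vanishes on $Z$, and $\langle\Xi^\sharp(x),e(x)\rangle\ge\beta\|e(x)\|^2$ for all $x$.*
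2. *It equals $\Xi$ wherever $\|\Xi(x)\|\le2\|e(x)\|$ and $\langle\Xi(x),e(x)\rangle\ge\beta\|e(x)\|^2$.*
3. *If $\beta\le0$, then $\|\Xi^\sharp(x)\|\le\|\Xi(x)\|$ for all $x$.*

*Proof.* Set $\Xi^\sharp=0$ on $Z$. Elsewhere write $e=e(x)$ and put
$$\xi=\operatorname{clip}_{2\|e\|}(\Xi(x)),\quad u=\frac e{\|e\|},\quad h=(\beta\|e\|-\langle\xi,u\rangle)_+,\quad \Xi^\sharp(x)=\xi+hu.$$
Thus $\Xi^\sharp(x)$ is the projection of $\xi$ onto the half-space $\{v:\langle v,e\rangle\ge\beta\|e\|^2\}$, which contains $0$ when $\beta\le0$. The three properties follow.

Take $x,x'\notin Z$ at distance $r$. Then $\|\xi-\xi'\|\le3r$ and $\|e\|\,\|u-u'\|\le2r$. Since $\|\xi\|\le2\|e\|$ and $h\le3\|e\|$, we get $|h-h'|\le8r$ and $h\|u-u'\|\le6r$. Hence $\|\Xi^\sharp(x)-\Xi^\sharp(x')\|\le17r$. If instead $x'\in Z$, then $\|\Xi^\sharp(x)\|\le5\|e\|\le5r$. ∎

For $X=\mathbb R^n$ and constant parameters, OE is the iteration
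$$x_{t+1}=x_t-\gamma\big[F(x_t)+\lambda(F(x_t)-F(x_{t-1}))\big],\qquad x_0=x_1.\tag{2.2}$$

**Proposition 2.3.** *Let $\kappa\ge17$, $0<\gamma\le1/L$ and $0\le\lambda\le1$. If $\gamma L\ge111\kappa^{-1/3}$, there is a problem in $\mathcal P(L,\mu,D)$ with $X=\mathbb R^3$ and $X^*$ a line on which (2.2) has $d(x_t)\ge D/2$ for all $t$. Otherwise there is a one-dimensional problem in the class on which (2.2) needs $\Omega(\kappa^{4/3}\log(D^2/\epsilon))$ iterations to reach $d(x_t)^2\le\epsilon$.*

*Proof.* Rescale so that $L=17$. Then $\mu\le1$, and the first hypothesis implies $\gamma^3\ge16\mu$. Let $Z$ be the first coordinate axis, and let $\psi$ be the piecewise linear function with $\psi(j\gamma)=(-1)^j\gamma/2$ for $j\in\mathbb Z$. Define $\Xi(u,v,w)=(-1,\psi(u),0)$.

Applied to $\Xi$ from $x_1=(0,\gamma^2/4,1)$, iteration (2.2) produces $x_t=((t-1)\gamma,v_t,1)$, where
$$v_t=-\gamma^2/4\ \text{ for even }t,\qquad v_t=(1+4\lambda)\gamma^2/4\ \text{ for odd }t\ge3.$$
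At each iterate, $\|\Xi\|\le2\le2\|e\|$ and $\langle\Xi,e\rangle\ge\gamma^3/8\ge2\mu\ge\mu\|e\|^2$. Let $F=\Xi^\sharp$ be given by Lemma 2.2 with $\beta=\mu$. Then $X^*=Z$, the iterates are unchanged, and $d(x_t)\ge1\ge d(x_1)/2$. Rescaling $x$ makes $d(x_1)=D$.

For the second claim take $F(x)=\mu x$ and $x_1=D$. If $x_{t-1}/2\le x_t\le x_{t-1}$, the bracket in (2.2) lies in $[0,\mu x_t]$. Since $\gamma\mu\le1/2$, induction gives $(1-\gamma\mu)x_t\le x_{t+1}\le x_t$. Finally, $\gamma\mu<111\kappa^{-4/3}$. ∎

The parameters of [8] are $\gamma=1/(2L)$ and $\lambda=(1+1/\kappa)^{-1}$. For large $\kappa$ they fall under the first case, so OE need not converge.

## 3. Lipschitz maps that behave like noise

Our hard operators will have the form $\nu(x-x^*)+G(x)$ at the queried points. A method makes progress by forming linear combinations of the answers in which $G$ cancels. Only the component normal to $X^*$ affects the error, and we represent that component by a linear map $\Lambda$. In this section we construct pairs $(G,\Lambda)$ for which cancellation is slow.

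### 3.1. Noise maps

Let $G:H\to H$, and let $\Lambda:H\to Y$ be linear. A sequence $z^1,\dots,z^k$ is *$\eta$-admissible for $G$* if
$$\operatorname{dist}\big(z^t,\operatorname{span}\{G(z^1),\dots,G(z^{t-1})\}\big)\le\eta,\qquad t=1,\dots,k.$$

**Definition 3.1.** The pair $(G,\Lambda)$ is an *$(A,S,K)$-noise map of length $N$* if the following hold.

- **(N1)** $\|G(z)\|\le1$ for all $z$, and $G$ is 1-Lipschitz.
- **(N2)** $\langle\Lambda G(z),\Lambda z\rangle\ge-1$ for all $z$.
- **(N3)** $\|\Lambda G(z)\|^2\le S$ for all $z$, and $\|\Lambda\|\le K$.
- **(N4)** There is $\eta>0$ such that, for every $1\le k\le N$, every $\eta$-admissible sequence and all real $c_1,\dots,c_k$,
$$\Big\|\sum_{t=1}^kc_t\Lambda G(z^t)\Big\|^2\ge\frac Ak\Big(\sum_{t=1}^kc_t\Big)^2.$$

A *loose* noise map satisfies (N3) and (N4), but only $\|G\|\le2$ and Lipschitz constant $4$ in (N1), and the bound $-4$ in (N2).

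Property (N4) says that averaging works no better than for independent noise of variance $A$. Property (N2) will give (1.5). We aim for large $A$ with $K=e^{O(A)}$, and reach it by alternating two operations.

### 3.2. Raising the variance for a limited length

The first operation multiplies $A$ and $S$ by the same factor. Its cost in $K$ is exponential in the length.

**Lemma 3.2.** *Let $(G,\Lambda)$ be an $(A,S,K)$-noise map of length $N\ge1$, with $S,K\ge1$. For every $a\ge1$ there is a loose $(aA,aS,K')$-noise map of length $N$, where*
$$K'=2^{\lceil aS\rceil+1}a^{3/2}SK(3a)^N.$$

*Proof.* We simulate $z\mapsto G(az)$ on a chain of variables with geometrically increasing weights. Further variables switch the simulation off when the end of the chain is reached.

*Construction.* Put $b=3a$, $m=\lceil aS\rceil$ and $B=aSKb^N$. Write points of $H'=H^{N+1}\times Y^m$ as $x=(z_0,\dots,z_N;p_1,\dots,p_m)$, and let $p_0$ be another name for $z_N$. For a small $\eta'>0$, obtain $\hat x$ by replacing each block $v$ of $x$ with $\hat v=v-\operatorname{clip}_{\eta'}(v)$. Define
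$$u_j=\sum_{i<j}b^i\hat z_i,\qquad g=G(au_N),\qquad \chi_i=\Big(1-\frac B{\sqrt S}\sum_{l=0}^i2^l\|\hat p_l\|\Big)_+.$$
The blocks of $G'(x)$ are
$$G'_{z_0}=G(0),\qquad G'_{z_j}=\frac{G(au_j)-G(au_{j-1})}{b^j},\qquad G'_{p_i}=-\frac{1-\chi_i}{2^iB}\,\Lambda g,$$
for $1\le j\le N$ and $1\le i\le m$. With $Wx=\sum_{j=0}^Nb^jz_j$, set
$$\Lambda'x=\sqrt{a/m}\,\big(\Lambda Wx+2^iBp_i\big)_{i=1}^m\in Y^m.$$
Telescoping gives
$$WG'(x)=g,\qquad\Lambda'G'(x)=\sqrt{a/m}\,(\chi_i\Lambda g)_{i=1}^m.\tag{3.1}$$

*Property (N3).* By (3.1), $\|\Lambda'G'\|^2\le aS$. Since $\|W\|\le2b^N$, we have $\|\Lambda'\|\le\sqrt a\,(2Kb^N+2^mB)\le K'$.

*Property (N1).* Since $\sqrt S\le B$,
$$\|G'\|^2\le1+4\sum_{j\ge1}9^{-j}+\sum_{i\ge1}4^{-i}<4.$$
Let $\Delta$ denote differences between two points. Using $\|\Delta g\|\le ab^N\|\Delta x\|$ and $Kab^N\le B$, we find
$$\|\Delta G'_{z_j}\|\le2a\sum_{i<j}b^{i-j}\|\Delta z_i\|,\qquad \|\Delta G'_{p_i}\|\le\sum_{l=0}^i2^{l-i}\|\Delta p_l\|+2^{-i}\|\Delta x\|.$$
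By Young's convolution inequality, the $z$-blocks together have Lipschitz constant at most $2a/(b-1)\le1$, and the $p$-blocks at most $3$.

*Property (N2).* By (3.1),
$$\langle\Lambda'G'(x),\Lambda'\hat x\rangle=\frac am\sum_{i=1}^m\chi_i\Big[\langle\Lambda g,\Lambda u_N\rangle+b^N\langle\Lambda g,\Lambda\hat z_N\rangle+2^iB\langle\Lambda g,\hat p_i\rangle\Big].$$
Each of the three terms contributes at least $-1$.

- For the first, (N2) for $G$ gives $\langle\Lambda g,\Lambda u_N\rangle\ge-1/a$.
- For the second, if some $\chi_i>0$ then $\|\hat z_N\|\le\sqrt S/B$. The contribution is therefore at least $-aSKb^N/B=-1$.
- For the third, the indices with $\chi_i>0$ form an initial segment, over which $\sum2^iB\|\hat p_i\|\le\sqrt S$. The contribution is therefore at least $-aS/m\ge-1$.

Since $\|x-\hat x\|\le\eta'\sqrt{N+m+1}$, replacing $\hat x$ by $x$ changes the inner product by at most $1$ when $\eta'$ is small enough.

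*Property (N4).* Let $x^1,\dots,x^k$ be $\eta'$-admissible for $G'$, with $k\le N$. We claim that $G'(x^t)$ is supported on the blocks $z_0,\dots,z_{t-1}$. If this holds for the earlier indices, then at $x^t$ we have $\hat z_j=0$ for $j\ge t-1$, and every $\hat p_l=0$. Thus all $\chi_i=1$, and $u_j=u_{j-1}$ for $j\ge t$. This proves the claim.

In particular $u_N^t=W\hat x^t$, and (3.1) gives $WG'(x^t)=G(au_N^t)$. Hence the sequence $(au_N^t)_t$ is admissible for $G$ with tolerance $a\|W\|(1+\sqrt{N+m+1})\eta'$. For small $\eta'$, (N4) for $G$ applies and gives
$$\Big\|\sum_tc_t\Lambda'G'(x^t)\Big\|^2=a\Big\|\sum_tc_t\Lambda G(au_N^t)\Big\|^2\ge\frac{aA}k\Big(\sum_tc_t\Big)^2.\qquad∎$$

### 3.3. Extending the length

The second operation makes the length arbitrary without increasing $K$. It changes the ratio $S/A$ only slightly when $\delta$ is small and $S$ is large. This matters because the cost of Lemma 3.2 depends on $S$, and we will apply it many times.

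**Lemma 3.3.** *Let $(G,\Lambda)$ be a loose $(A,S,K)$-noise map of length $\lceil A\rceil-1$, with $K\ge1$. Let $0<\delta\le1/4$ and $\tau=\delta/48$. For every $N$ there is a*
$$\Big(\frac{\tau A}{1+2\delta},\ \tau(S+1),\ K\Big)\text{-noise map of length }N.$$

*Proof.* We use $N$ stages, each containing many copies of $G$. Each copy gets an additional scalar coordinate whose output cannot be cancelled.

*Weights within a stage.* Fix an integer $M\ge N/\delta$. Let $\varphi$ equal $1$ on $[0,1-\delta]$, vanish on $[1+\delta,\infty)$, and be affine in between. Then $\int_0^\infty\varphi=1$. For $v\in(0,1]$ and $1\le j\le2M$, put
$$\omega_j(v)=M\int_{(j-1)/M}^{j/M}\varphi(r/v^2)\,dr,\qquad\omega_j(0)=0.$$
These weights satisfy
$$0\le\omega_j(v)\le1,\qquad\sum_j\omega_j(v)=Mv^2,\qquad\#\{j:\omega_j(v)>0\}\le(1+\delta)Mv^2+1.\tag{3.2}$$
The curve $v\mapsto\varphi(\cdot/v^2)$ in $L^2(0,\infty)$ tends to $0$ as $v\to0$. Its squared speed is $4\int u^2\varphi'(u)^2du\le2(1+\delta)^2/\delta\le\delta^{-2}$. By Jensen's inequality,
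$$\frac1M\sum_j\big(\omega_j(v)-\omega_j(v')\big)^2\le\frac{(v-v')^2}{\delta^2}.\tag{3.3}$$

*Weights of the stages.* A point $x$ consists of pairs $(s_{ij},z_{ij})\in\mathbb R\times H$ for $1\le i\le N$ and $1\le j\le2M$. Write $s_i=(s_{ij})_j$. For a small $\eta'>0$, set $\theta_0=\pi/2$ and $\theta_i=\min\{\pi/2,(\|s_i\|-\eta')_+\}$ for $1\le i\le N$. Define
$$\Pi_i=\prod_{l=i}^N\cos\theta_l\quad(0\le i\le N+1),\qquad w_i=\Pi_i\sin\theta_{i-1}\quad(1\le i\le N+1).$$
The vector $w$ is obtained from the scalar $1$ by the successive maps $v\mapsto(v\cos\theta_l,\sin\theta_l)$. These are spherical coordinates, so $\|w\|=1$ and $w$ is 1-Lipschitz in $\theta$, hence in $x$.

We also have
$$\sum_{i=1}^Nw_i\|s_i\|\le4.\tag{3.4}$$
To see this, put $h_i=\Pi_{i+1}\sin^2\theta_i$. Then $h_i\le2(\Pi_{i+1}-\Pi_i)$, so $\sum_{i=0}^Nh_i\le2$. Moreover $w_i\theta_i\le\frac\pi2\sqrt{h_{i-1}h_i}$, and $\|s_i\|\le\theta_i+\eta'$ whenever $w_i>0$. The sum in (3.4) is thus at most $\pi+N\eta'$, which is below $4$ for small $\eta'$.

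*Construction.* With $\omega_{ij}=\omega_j(w_i)$, define
$$G'(x)_{ij}=\frac{\omega_{ij}}{\sqrt M}\big(1,\,G(\sqrt Mz_{ij})\big),\qquad(\Lambda'x)_{ij}=(s_{ij},\Lambda z_{ij}).$$
By (3.2), $\|G'\|^2\le5$ and $\|\Lambda'G'\|^2\le S+1$. Also $\|\Lambda'\|\le K$. By (3.3), the Lipschitz constant of $G'$ is at most $\sqrt5/\delta+4\le6/\delta$. By the Cauchy–Schwarz inequality, (3.2) and (3.4),
$$\langle\Lambda'G'(x),\Lambda'x\rangle\ge-\sum_iw_i\|s_i\|-\frac4M\sum_{i,j}\omega_{ij}\ge-8.$$

*Property (N4).* Let $x^1,\dots,x^k$ be $\eta'$-admissible for $G'$, with $k\le N$. By induction, $G'(x^t)$ is supported on stages $1,\dots,t$. Indeed, at $x^t$ we have $\theta_i=0$ for $i\ge t$, and so $w_i=0$ for $i>t$. In particular $w_{N+1}=0$. By (3.2), at each $x^t$ the weights $\omega_{ij}^t$ sum to $M$, and at most $(1+2\delta)M$ of them are positive.

For a copy $(i,j)$, let $k_{ij}$ be the number of indices $t$ with $\omega_{ij}^t>0$, and let $\rho_{ij}=\sum_tc_t\omega^t_{ij}$. Then
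$$\sum_{i,j}k_{ij}\le(1+2\delta)Mk,\qquad\sum_{i,j}\rho_{ij}=M\sum_tc_t.$$
Along those $k_{ij}$ indices, the points $\sqrt Mz^t_{ij}$ form a $\sqrt M\eta'$-admissible sequence for $G$.

If $k_{ij}\ge1$, the $(i,j)$ block of $\sum_tc_t\Lambda'G'(x^t)$ has squared norm at least $A\rho_{ij}^2/(Mk_{ij})$. For $k_{ij}<A$ this is (N4) for $G$, provided $\eta'$ is small. For $k_{ij}\ge A$ it follows from the scalar coordinate, which equals $\rho_{ij}/\sqrt M$. The Cauchy–Schwarz inequality now gives
$$\Big\|\sum_tc_t\Lambda'G'(x^t)\Big\|^2\ge\frac AM\cdot\frac{(\sum\rho_{ij})^2}{\sum k_{ij}}\ge\frac A{(1+2\delta)k}\Big(\sum_tc_t\Big)^2.$$

*Normalization.* Take $G''(x)=\frac13G'(\delta x/2)$ and $\Lambda''=3\sqrt\tau\,\Lambda'$. Then (N1) holds, and the lower bound in (N2) becomes $-48\tau/\delta=-1$. The constants $S+1$ and $A/(1+2\delta)$ are multiplied by $\tau$, and $\|\Lambda''\|\le K$. ∎

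### 3.4. Noise maps of large variance

**Theorem 3.4.** *There is an absolute constant $C_0$ such that, for every $A\ge1$ and every $N$, some pair $(G,\Lambda)$ satisfies (N1), (N2), (N4) and $\|\Lambda\|\le e^{C_0A}$.*

*Proof.* Call $(A,S,K)$ *attainable* if noise maps with these parameters exist for every length. Apply Lemma 3.3 with $H=Y=\{0\}$, $A=K=1$, $S=0$ and $\delta=1/4$, so that the hypothesis (N4) is vacuous. This shows that $(1/288,1,1)$ is attainable.

Suppose $(A,S,K)$ is attainable, with $A\le S$ and $S,K\ge1$, and let $0<\delta\le1/4$. Apply Lemma 3.2 with $a=192/\delta$ and length $\lceil aA\rceil$, and then Lemma 3.3. Since $\tau a=4$, the triple
$$\Big(\frac{4A}{1+2\delta},\ \ 4(1+\delta)S,\ \ K\exp\big(CS\delta^{-1}\log(1/\delta)\big)\Big)$$
is attainable, where $C$ is an absolute constant.

Perform this step $r$ times, with $\delta_i=2^{i-r-2}$ at step $i$. Since $\sum_i\delta_i\le1/2$, the resulting parameters satisfy $S_i\le2\cdot4^i$ and $A_r\ge4^r/(288e)$. For another absolute constant $C'$,
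$$\log K_r\le C'\sum_{i=1}^r4^i\,2^{r-i}(r-i+1)\le4C'\cdot4^r.$$
It remains to take the least $r$ for which $4^r/(288e)$ is at least the desired $A$. ∎

The exponential dependence is necessary. The iteration $z^{t+1}=-G(z^t)/2$ from $z^1=0$ is admissible, and it converges geometrically to a point where $\|\Lambda G\|^2\le2$ by (N2). For large $N$, (N4) therefore forces $A=O(\log(2+K))$.

## 4. Lower bounds for randomized methods

### 4.1. Random isometries

The next lemma is a version of the hiding argument in [3, 13]. It confines any method to approximately admissible sequences.

**Lemma 4.1.** *Let $U:E\to\mathbb R^n$ be a uniformly random linear isometry, $n>2N$ and $0<\eta\le1$. A deterministic procedure adaptively chooses $y_1,\dots,y_N\in\mathbb R^n$. After choosing $y_t$, it receives $U^\top y_t$ and $Ug_t$, where $g_t\in E$ is a measurable function of $t$, $y_t$ and $U^\top y_t$. With probability at least $1-\frac{4N\dim E}{\eta^2(n-2N)}$,*
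$$\operatorname{dist}\big(U^\top y_t,\operatorname{span}\{g_1,\dots,g_{t-1}\}\big)\le\eta\|y_t\|\qquad\text{for all }t.\tag{4.1}$$

*Proof.* Let $V_t=\operatorname{span}\{y_i,Ug_i:i<t\}$. Given the first $t-1$ answers, the law of $U$ is invariant under $U\mapsto OU$ for all orthogonal $O$ fixing $V_t$ pointwise. This follows by induction. Under the subgroup that also fixes $y_t$, the statistic $U^\top y_t$ is invariant and $Ug_t$ is equivariant. Conditioning on both therefore preserves invariance under the stabilizer of $V_{t+1}$.

Let $q_t$ be the normalized component of $y_t$ orthogonal to $V_t$, or $0$ if that component vanishes. By invariance, the conditional mean of $\|U^\top q\|^2$ is the same for all unit vectors $q\perp V_t$. Averaging over an orthonormal basis of $V_t^\perp$ bounds it by $\dim E/(n-2N)$. By Markov's inequality, $\sum_t\|U^\top q_t\|^2\le\eta^2/4$ with the stated probability.

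The nonzero $q_t$ are orthonormal. By induction, $y_t=Uv+q$ with $v\in\operatorname{span}\{g_i:i<t\}$ and $q\in\operatorname{span}\{q_i:i\le t\}$. On the above event $\|U^\top q\|\le\eta\|q\|/2$, so
$$\|y_t\|\ge\|(I-UU^\top)q\|\ge\|q\|/2.$$
Hence $\|U^\top y_t-v\|=\|U^\top q\|\le\eta\|y_t\|$. ∎

### 4.2. Reducing the distance by a constant factor

Fix $\nu>0$. Given an orthogonal projector $Q$, a unit vector $y^*=Qy^*$ and a map $\Xi$, write $e(y)=Q(y-y^*)$. We call a point $y$ *regular* if
$$\|e(y)\|\ge\tfrac12,\qquad\nu\|y-y^*\|\le9\|e(y)\|,\qquad\langle\Xi(y),e(y)\rangle\ge-\tfrac\nu2\|e(y)\|^2.\tag{4.2}$$

**Proposition 4.2.** *There are absolute constants $c_1>0$ and $\nu_0\in(0,1)$ with the following property. Let $\nu\le\nu_0$ and $N_1=\lfloor c_1\nu^{-1}\log(1/\nu)\rfloor$. For every $N$ and $p>0$ there are a dimension $n$ and a random triple $(Q,y^*,\Xi)$ on $\mathbb R^n$ such that:*

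1. *$\Xi$ is 1-Lipschitz and $\|\Xi\|\le1$.*
2. *Suppose a deterministic procedure generates at most $N$ points $y_t$, and its only information about the triple consists of the values $\Xi(y_t)-\nu y^*$ for $t$ in a prescribed set of at most $N_1$ indices. Then all its points are regular with probability at least $1-p$.*

*Proof.* Take $(G,\Lambda)$ from Theorem 3.4 with $A=\log(1/\nu)/(2C_0)\ge1$ and length $N_1=\lfloor A/(16\nu)\rfloor$. Then $\|\Lambda\|^2\le1/\nu$, so
$$T=\frac\nu{16}\Lambda^\top\Lambda+\frac{\nu^2}{64}I$$
satisfies $0\preceq T\preceq I$. On $E=\mathbb R\times H\times H$, the standard dilation (see [6])
$$Q_0=1\oplus\begin{pmatrix}T&(T-T^2)^{1/2}\\(T-T^2)^{1/2}&I-T\end{pmatrix}$$
is an orthogonal projector. For a uniformly random isometry $U:E\to\mathbb R^n$, set
$$Q=UQ_0U^\top+I-UU^\top,\qquad y^*=U(1,0,0),\qquad\Xi(y)=U\big(0,G(z(y)),0\big).$$
Here $z(y)$ is the middle component of $U^\top\operatorname{clip}_R(y)$, with $R=1+18/\nu^2$. The first claim is immediate.

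Put $g_t=(-\nu,G(z(y_t)),0)$ at the prescribed indices, so that $Ug_t=\Xi(y_t)-\nu y^*$, and put $g_t=0$ otherwise. Choose $\eta\le\nu^2/2000$ so small that $\eta R$ is within the tolerance of (N4). For large $n$, Lemma 4.1 gives (4.1) with probability at least $1-p$. We work on this event. The points $z(y_t)$ at the prescribed indices then form an $\eta R$-admissible sequence for $G$.

Fix $y=y_t$ and write
$$U^\top y=(\zeta,z,0)+r,\qquad(\zeta,z,0)=\sum_{i<t}c_ig_i,\qquad\|r\|\le\eta\|y\|,$$
where the sum runs over prescribed indices. Since $\zeta=-\nu\sum c_i$, property (N4) and the choice of $N_1$ give $\frac\nu{16}\|\Lambda z\|^2\ge\zeta^2$. For $\tilde y=y-Ur$ and $\tilde e=e(\tilde y)$,
$$\|\tilde e\|^2=(\zeta-1)^2+\frac\nu{16}\|\Lambda z\|^2+\frac{\nu^2}{64}\|z\|^2+\|(I-UU^\top)y\|^2.\tag{4.3}$$
Consequently $\|\tilde e\|^2\ge(\zeta-1)^2+\zeta^2\ge1/2$ and $\nu\|\tilde y-y^*\|\le8\|\tilde e\|$.

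From $\|y\|\le1+8\|\tilde e\|/\nu+\eta\|y\|$ we obtain $\|y\|\le20\|\tilde e\|/\nu$. Thus
$$\|e(y)-\tilde e\|\le\|r\|\le\nu\|\tilde e\|/100,\tag{4.4}$$
and the first two inequalities in (4.2) follow.

If $\|y\|>R$, the second inequality gives $\|e(y)\|\ge2/\nu$, and the third follows from $\|\Xi\|\le1$. If $\|y\|\le R$, then $\|z(y)-z\|\le\|r\|$. By (N1), (N2) and (4.3),
$$\langle U(0,G(z),0),\tilde e\rangle=\langle G(z),Tz\rangle\ge-\frac\nu{16}-\frac\nu8\|\tilde e\|\ge-\frac\nu3\|\tilde e\|^2.$$
Using (4.4), we conclude that
$$\langle\Xi(y),e(y)\rangle\ge-\frac\nu3\|\tilde e\|^2-\|r\|\,\|\tilde e\|-\|r\|\ge-\frac\nu2\|e(y)\|^2.\qquad∎$$

### 4.3. The complexity for arbitrary accuracy

We now combine copies of this construction at decreasing scales. Each copy gives no information until the preceding one is nearly solved.

**Theorem 4.3.** *There are absolute constants $c,\kappa_0>0$ such that the following holds. Let $\kappa=L/\mu\ge\kappa_0$ and $0<\epsilon\le D^2/10$. There is a dimension $n$ such that, for every randomized method making at most*
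$$c\,\kappa\log\kappa\,\log\frac{D^2}\epsilon$$
*exact evaluations, some problem in $\mathcal P(L,\mu,D)$ with $X=\mathbb R^n$ and affine $X^*$ makes the output $\hat x$ satisfy $d(\hat x)^2\ge2\epsilon$ with probability at least $9/10$.*

*Proof.* Put $\nu=120/\kappa$ and $J=1+\lfloor\log_{64}(D^2/(10\epsilon))\rfloor$. Take independent triples $(Q_\ell,y_\ell^*,\Xi_\ell)$, $\ell=1,\dots,J$, from Proposition 4.2, with $N=JN_1$ and $p=1/(10J)$. Let $\Xi^\sharp_\ell$ be given by Lemma 2.2 for $Z_\ell=y_\ell^*+\ker Q_\ell$ and $\beta=-\nu/2$.

*The operator.* For $x=(x^{(1)},\dots,x^{(J)})$, set
$$r_\ell=8^{1-\ell},\qquad y_\ell=x^{(\ell)}/r_\ell,\qquad e_\ell=Q_\ell(y_\ell-y_\ell^*),\qquad\alpha_\ell=\min\{1,(2-4\|e_\ell\|)_+\},$$
and $\alpha_0=1$. Define
$$F^{(\ell)}(x)=r_\ell\Big[\nu e_\ell+\operatorname{clip}_{9\|e_\ell\|}\big(\nu(I-Q_\ell)(y_\ell-y_\ell^*)\big)+\alpha_{\ell-1}\Xi^\sharp_\ell(y_\ell)+(1-\alpha_{\ell-1})\nu y_\ell^*\Big].\tag{4.5}$$
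This block is 28-Lipschitz in $x^{(\ell)}$ and 1-Lipschitz in $x^{(\ell-1)}$, and it depends on no other block. So $F$ is 30-Lipschitz.

The operator vanishes on the affine subspace $Z=\{x:e_1=\dots=e_J=0\}$, and $x-P_Z(x)=(r_\ell e_\ell)_\ell$. The clipped term in (4.5) is orthogonal to $e_\ell$. Using Lemma 2.2 and $\|e_\ell\|\le(\|e_\ell\|^2+1)/2$, we get
$$\langle F^{(\ell)}(x),r_\ell e_\ell\rangle\ge\frac\nu2r_\ell^2\big(\|e_\ell\|^2-(1-\alpha_{\ell-1})\big).$$
If $\alpha_{\ell-1}<1$, then $\ell\ge2$ and $\|e_{\ell-1}\|>1/4$, so $r_\ell^2\le\frac14r_{\ell-1}^2\|e_{\ell-1}\|^2$. Summing over $\ell$ gives
$$\langle F(x),x-P_Z(x)\rangle\ge\frac\nu4\|x-P_Z(x)\|^2.$$
Hence $X^*=Z$, and (1.2) and (1.5) hold with constants $30$ and $\nu/4$, whose ratio is $\kappa$. The starting point $0$ has $d(0)^2=\sum_\ell r_\ell^2\le64/63$.

*A simulated run.* If $y_\ell$ is regular, the clipping in (4.5) is inactive and $\Xi_\ell^\sharp(y_\ell)=\Xi_\ell(y_\ell)$. Therefore
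$$\alpha_\ell=0,\qquad F^{(\ell)}(x)=\nu x^{(\ell)}+\alpha_{\ell-1}r_\ell\big(\Xi_\ell(y_\ell)-\nu y_\ell^*\big).\tag{4.6}$$

Consider a method with at most $JN_1-1$ queries and fix its seed. Pad its queries so that the output counts as query number $JN_1$, and divide them into $J$ consecutive phases of length $N_1$. In phase $\ell$, give it the following simulated answer:

- the true $F^{(i)}(x)$ in blocks $i<\ell$;
- the expression for $F^{(\ell)}(x)$ in (4.6) in block $\ell$;
- $\nu x^{(i)}$ in blocks $i>\ell$.

Fix $\ell$ and condition on all the other triples. Through the end of phase $\ell$, the simulated run depends on the $\ell$th triple only through the values $\Xi_\ell(y_\ell)-\nu y_\ell^*$ in that phase. Proposition 4.2 and a union bound show that, with probability at least $9/10$, for every $\ell$ the point $y_\ell$ is regular at all queries of phases $1,\dots,\ell$.

On this event, (4.6) shows that every simulated answer is the true answer. By induction on the queries, the simulated and true runs coincide. The output then has $\|e_J\|\ge1/2$, so
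$$\frac{d(\hat x)^2}{d(0)^2}\ge\frac{64^{1-J}}5\ge\frac{2\epsilon}{D^2}.$$
Averaging over the seed, some fixed choice of the triples gives this inequality with probability at least $9/10$.

Finally, replace $F$ by $x\mapsto\frac L{30}sF(x/s)$ with $s=D/d(0)$. This produces the required $L$, $\mu$ and $D$. Since $J\ge\frac12\log_{64}(D^2/\epsilon)$, we have $JN_1-1\ge c\kappa\log\kappa\log(D^2/\epsilon)$ for suitable absolute $c$ and $\kappa_0$. ∎

**Corollary 4.4.** *Let $\kappa\ge\kappa_0$, $0<\epsilon\le D^2/10$ and $\sigma\ge0$. The number of oracle calls needed to guarantee $\mathbb E\,d(\hat x)^2\le\epsilon$ on $\mathcal P(L,\mu,D)$, in the worst case over the dimension, is*
$$\Theta\Big(\kappa\log\kappa\,\log\frac{D^2}\epsilon+\frac{\sigma^2}{\mu^2\epsilon}\Big).$$

*Proof.* Theorem 2.1 gives the upper bound, and Theorem 4.3 gives the first term of the lower bound. The second term is classical. For $\sigma>0$, take $F(x)=\mu(x\mp2\sqrt\epsilon)$ on $\mathbb R$, with $x_1=0$ and Gaussian noise of variance $\sigma^2$. After $N$ calls, the two transcripts have Kullback–Leibler divergence $8N\mu^2\epsilon/\sigma^2$. If $N<\sigma^2/(16\mu^2\epsilon)$, Pinsker's inequality puts their total variation distance below $1/2$. For one of the two signs, the squared error is then at least $4\epsilon$ with probability greater than $1/4$. ∎

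Comparing Corollary 4.4 with (1.4), we see that passing from a single solution to a convex set of solutions multiplies the deterministic term by $\log\kappa$ and leaves the statistical term unchanged. With exact evaluations Algorithm 1 is deterministic, so randomization gains at most a constant factor.

## 5. Concluding remarks

The guarantee of [8] for GSMVIs cannot be extended to the nearest-solution condition (1.5), by operator extrapolation or by any other method. For convex solution sets and large $\kappa$, the unavoidable loss in the deterministic term is of order $\log\kappa$, and an elementary inner loop achieves it.

The lower bound uses high-dimensional problems with unbounded solution sets, and we have not tried to optimize its constants or its dimension. Its operators are not required to be monotone. We leave open how the complexity depends on the dimension or the diameter of $X^*$, and what happens under the non-Euclidean prox-functions allowed in [8].
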